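# Bargaining over the Capacity Region of the Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two selfish users of a real Gaussian interference channel bargain by alternating offers, and treat interference as noise if the talks break down. Liu and Erkip solved this game over one fixed Han–Kobayashi region, under a regularity assumption. We drop the assumption and let the users bargain over the capacity region, which is unknown in general.

Whenever both users can gain, we describe all pure-strategy subgame perfect equilibrium outcomes. Agreement is immediate and the first mover's rate is unique. Two explicit inequalities decide whether the other user's rate is unique for all breakdown probabilities. Under weak interference it always is.

We then locate the outcome. For all positive gains and powers and a common breakdown probability $p$, the first mover's rate is within $8\log_2\min\{1/p,\Gamma\}+36$ bits of its value on an explicit polygon, where $\Gamma$ is one plus the larger single-user capacity. The Nash bargaining solution is located to within $8\log_2\Gamma+36=O(\log\log\mathrm{SNR})$ bits. A family of mixed-interference channels shows that the logarithmic order cannot be improved for this polygon. The proof rests on showing that the capacity region is a polygon up to an error that decays exponentially with the distance from the corners.

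## I. Introduction

The two-user Gaussian interference channel (IC) is the simplest model of two links that share a medium. Its capacity region is known under strong interference [2], [3], and in general to within half a bit per real dimension [4], [5]. Its corner points are known [6]. Treating interference as noise achieves the sum capacity under noisy interference [7], a regime recently enlarged by Tan and Jafar [8]. The full region remains open, and Wydaeghe [9] has recently given a channel on which Han–Kobayashi (H-K) coding with Gaussian inputs falls short of it.

Selfish users need not operate at an arbitrary point of this region. On the noncooperative side, Berry and Tse [10] approximated the set of Nash equilibrium rates. On the cooperative side, Leshem and Zehavi [11] studied the Nash bargaining solution (NBS) under frequency division.

The closest work is that of Liu and Erkip [1], who brought the alternating-offer bargaining game (AOBG) of [12], [13] to the IC. Their equilibrium theorem [1, Theorem 2 and Propositions 6–7], adapted from [14], gives a unique subgame perfect equilibrium (SPE) when the bargaining problem is *regular*. Non-regular problems are left untreated, and they include every strong IC except the one with unit cross gains. Moreover, the feasible set is the region of a single H-K scheme with a fixed power split. Outside strong interference, bargaining over the capacity region is addressed only through generalized degrees of freedom, which disregard terms of order $o(\log\mathrm{SNR})$.

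In this paper we remove both restrictions.

1. We find all SPE outcomes of every two-player convex bargaining problem in which both players can gain (Theorem 1).
2. For the capacity region, when both users can gain, we give a closed-form necessary and sufficient condition for the outcome to be unique at all breakdown probabilities (Theorem 2).
3. Our main result, Theorem 4, locates the outcome over the capacity region for all positive gains and powers. For fixed breakdown probabilities the error is bounded uniformly over all channels. For the NBS it is $O(\log\log\mathrm{SNR})$. One Gaussian H-K scheme with a suitably lowered private power attains the same order of accuracy, whereas the mechanism of [1] can miss by $\Theta(\log\mathrm{SNR})$ bits.

The half-bit approximation alone does not give Theorem 4, because bargaining outcomes depend on the slope of the boundary as well as on its position. We control the slope through a new rate-transfer property of arbitrary codes (Theorem 3).

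Several ingredients are borrowed. Theorem 1 adapts the argument of Shaked and Sutton [15], and Theorem 2 combines it with the corner points of Polyanskiy and Wu [6]. The proof of Theorem 3 uses a noisier version of the auxiliary variable of Telatar and Tse [5], together with the idea from [4] of keeping private signals at or below the noise level.

Section II gives the model and the known results that we use. Section III treats general bargaining problems, and Section IV applies the result to the IC. Section V locates the outcome, and Section VI concludes. The longer proofs are in the appendices.

We use the following notation.

- Logarithms have base 2, $C(z)=\frac12\log(1+z)$ and $z^+=\max\{z,0\}$.
- Vector inequalities hold componentwise.
- When $i$ and $j$ appear together, $\{i,j\}=\{1,2\}$.
- For a random vector $Y\in\mathbb R^n$, $\bar h(Y)=\frac1nh(Y)-\frac12\log(2\pi e)$, and likewise for conditional entropies.

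## II. System Model and Preliminaries

### A. Channel Model

The channel is
$$Y_1=X_1+\sqrt a\,X_2+Z_1,\qquad Y_2=\sqrt b\,X_1+X_2+Z_2,$$
with i.i.d. standard Gaussian noise and power constraints $P_1,P_2$. Throughout, $a,b,P_1,P_2>0$. We write $\mathrm{INR}_1=aP_2$ and $\mathrm{INR}_2=bP_1$. Interference is *strong* if $a,b\ge1$, *weak* if $a,b<1$, and *mixed* otherwise.

The capacity region $\mathcal C$ is closed and convex. We extend every rate region downward in $\mathbb R^2$, so that with $\mathbf R$ it contains all $\mathbf R'\le\mathbf R$. The added points play no role in bargaining.

Without an agreement, the users treat interference as noise and obtain
$$R_i^0=C\Big(\frac{P_i}{1+\mathrm{INR}_i}\Big).$$
Thus user $i$ can gain at most $m_i=C(P_i)-R_i^0>0$.

### B. The Han–Kobayashi Region and an Outer Bound

Eight numbers $A_i,B_i,E_i,F_i$, $i=1,2$, define the polygon
$$\begin{aligned}R_i&\le E_i,\\ R_1+R_2&\le\min\{A_1+F_2,\ A_2+F_1,\ B_1+B_2\},\\ 2R_i+R_j&\le A_i+F_i+B_j.\end{aligned}\tag{1}$$
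We write these five inequalities as $\langle\nu,\mathbf R\rangle\le\varphi_\nu$, with
$$\nu\in\Omega=\{(1,0),\ (\tfrac23,\tfrac13),\ (\tfrac12,\tfrac12),\ (\tfrac13,\tfrac23),\ (0,1)\}.$$
If each of the eight numbers is lowered by at most $t$, then so is each $\varphi_\nu$.

**Outer bound** ([4], [5]; see [16, Section 6.7]). Let $Q_i=P_i/(1+\mathrm{INR}_j)$. From now on, symbols without a superscript refer to the values
$$A_i=C(P_i+\mathrm{INR}_i),\quad B_i=C(Q_i+\mathrm{INR}_i),\quad E_i=C(P_i),\quad F_i=C(Q_i).\tag{2}$$
The resulting polygon $\mathcal P$ contains $\mathcal C$.

**Inner bound** ([2], [17]; see [16, Theorem 6.4]). Let $(U_1,X_1)$ and $(U_2,X_2)$ be independent, with $X_i\in\mathbb R^n$ and $\mathbb E\|X_i\|^2\le nP_i$. Let $A_i',B_i',E_i',F_i'$ be the values of
$$\bar h(Y_i\mid U_J)-\bar h(Y_i\mid X_i,U_j)\tag{3}$$
for $J=\emptyset,\{i\},\{j\},\{1,2\}$, respectively, where $U_J=(U_k)_{k\in J}$. They equal $1/n$ times
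$$I(X_i,U_j;Y_i),\quad I(X_i,U_j;Y_i|U_i),\quad I(X_i;Y_i|U_j),\quad I(X_i;Y_i|U_1,U_2).$$
Then $\mathcal C$ contains the polygon (1) defined by these numbers. This is the H-K bound applied to blocks of $n$ channel uses. Points with a negative coordinate are covered because $E_i'\le C(P_i)$.

For $0<\varepsilon\le1/4$, let $\mathcal F_\varepsilon\subseteq\mathcal C$ be the H-K polygon for $n=1$ and full-power Gaussian inputs with private powers $\varepsilon Q_i$. In the notation of [1], this is the scheme $\mathrm{HK}\big(\frac{\varepsilon}{1+bP_1},\frac{\varepsilon}{1+aP_2}\big)$.

**Corner points.** Let $\rho_2=\max\{R_2:(E_1,R_2)\in\mathcal C\}$. By [6, Section 3.2] and [2], [3],
$$\rho_2=\begin{cases}\min\{A_1-E_1,\ R_2^0\},&b\le1,\\ A_1-E_1,&a\le1,\\ \min\{E_2,\ A_1-E_1,\ A_2-E_1\},&a,b\ge1.\end{cases}\tag{4}$$
Under strong interference, $\mathcal C$ is given by $R_i\le E_i$ and $R_1+R_2\le\min\{A_1,A_2\}$.

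### C. Overview of Bargaining Games

We measure payoffs as gains over disagreement. A bargaining problem is then a closed convex set $\mathcal G\subseteq\mathbb R^2$ containing $\mathbf0$, for which $\mathcal G_+=\{\mathbf g\in\mathcal G:\mathbf g\ge\mathbf0\}$ is bounded. It is *essential* if it contains some $\mathbf g>\mathbf0$. An essential problem given by a rate region is *regular* in the sense of [1] if the efficient frontier of $\mathcal G_+$ has no horizontal or vertical segment. The NBS $(x^*,y^*)$ of an essential problem maximizes $g_1g_2$ over $\mathcal G_+$ [18].

In the AOBG the users take turns offering points of $\mathcal G$. An accepted offer ends the game. After an offer of user $i$ is rejected, the game ends with payoff $\mathbf0$ with probability $p_i\in(0,1)$. With probability $\delta_i=1-p_i$ it continues with an offer of user $j$. Users maximize expected payoff and, as in [1], strategies are pure.

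## III. Bargaining without Regularity

Let $\mathcal G$ be essential, and let $M_i>0$ be the maximum of $g_i$ on $\mathcal G_+$. For $0\le v\le M_j$ define
$$f_i(v)=\max\{g_i:\mathbf g\in\mathcal G_+,\ g_j\ge v\}.$$
This function is nonincreasing, concave and upper semicontinuous, hence continuous.

**Lemma 1.** *The equations*
$$x=f_1(\delta_1y),\qquad y=f_2(\delta_2x)\tag{5}$$
*have exactly one solution in $[0,M_1]\times[0,M_2]$, and $x,y>0$. For $v\in[0,M_2]$,*
$$v\le y\iff f_1(v)\ge\delta_2f_1(\delta_1v).\tag{6}$$
*If $p_1=p_2\to0$, then $(x,y)\to(x^*,y^*)$.*

The convergence to the NBS is the phenomenon found in [13].

**Theorem 1.** *Let $\mathcal G$ be essential and let user 1 offer first. In every SPE the first offer is accepted. The set of SPE payoffs is exactly*
$$\{\mathbf g\in\mathcal G:\ g_1=x,\ g_2\ge\delta_1y\}.\tag{7}$$
*If $x<M_1$, this set is the single point $(x,\delta_1y)$. The symmetric statement holds when user 2 offers first.*

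*Proof.* Lemma 1 and Theorem 1 are proved in Appendix A. ∎

Thus $x$ and $y$ are the gains that users 1 and 2 obtain as first movers. The only possible multiplicity arises when the first mover already receives its maximum and is indifferent about how much the other user gets.

## IV. Two-User Gaussian IC

We now take $\mathcal G=\mathcal C-\mathbf R^0$ and keep the two phases of [1]. The users first check whether the problem is essential. If so they bargain, and otherwise they operate at $\mathbf R^0$.

### A. Phase 1: Incentives

**Proposition 1.** *The problem is essential if $b(1+aP_2)>1$ or $a(1+bP_1)>1$. In particular, it is essential for every strong or mixed IC.*

*Proof.* Suppose $b(1+aP_2)>1$, so that $R_1^0<C(bP_1)$. Let receiver 1 treat interference as noise and let receiver 2 decode both messages. This achieves $(R_1^0,\min\{E_2,A_2-R_1^0\})$. The second coordinate exceeds $R_2^0$, because $A_2=C(bP_1)+R_2^0$. Time sharing with a small fraction of $(E_1,0)$ makes both gains positive. The other case is symmetric. ∎

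The problem is not essential in the regimes of [7], [8]. We do not settle the remaining weak channels, and the results of Section V hold whether or not they are essential.

### B. Phase 2: The Equilibria

Define
$$\ell_i=\big(\min\{E_i,\ A_1-E_j,\ A_2-E_j\}-R_i^0\big)^+.$$

**Theorem 2.** *Suppose that $\mathcal C-\mathbf R^0$ is essential and that user 1 offers first. The SPE rate pairs are exactly*
$$(R_1^0+x,\ R_2^0+t),\qquad\delta_1y\le t\le\max\{\delta_1y,\ell_2\}.\tag{8}$$
*There are breakdown probabilities with more than one SPE outcome if and only if*
$$b>1\quad\text{and}\quad a(1+bP_1)>1+P_1.\tag{9}$$
*The symmetric statements hold when user 2 offers first. In particular, an essential problem with weak interference has a unique SPE outcome for all $p_1,p_2$ and either first mover.*

*Proof.* We first check from (4) that $\ell_2=(\rho_2-R_2^0)^+$. If $b\le1$, both sides vanish, since $A_2-E_1\le A_2-C(bP_1)=R_2^0$. If $a\le1<b$, then $A_1\le A_2$ and $A_1-E_1\le E_2$, so the minimum defining $\ell_2$ equals $\rho_2$. If $a,b\ge1$, the two formulas coincide.

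Suppose $\delta_1y\le\ell_2$. Then $x=m_1$, and (7) is the segment $\delta_1y\le g_2\le\ell_2$.

Suppose $\delta_1y>\ell_2$. Then $x<m_1$. The largest $R_1$ compatible with a given $R_2$ is a concave nonincreasing function of $R_2$, so it is strictly decreasing wherever it is below $E_1$. Hence (7) is one point. This proves (8).

Since $y\le m_2$, we can make $\delta_1y$ arbitrarily small by taking $p_1$ near 1. So multiplicity occurs for some probabilities exactly when $\ell_2>0$. Now $E_2>R_2^0$ always, $A_2-E_1>R_2^0$ exactly when $b>1$, and $A_1-E_1=C\big(\frac{aP_2}{1+P_1}\big)>R_2^0$ exactly when $a(1+bP_1)>1+P_1$. ∎

The proof also shows that an essential problem over $\mathcal C$ is regular if and only if $\ell_1=\ell_2=0$.

Under strong interference the solution is explicit. With $\Sigma=\min\{A_1,A_2\}-R_1^0-R_2^0$ we have $f_i(v)=\min\{m_i,\Sigma-v\}$. Eliminating $y$ from (5) gives $x=\min\{m_1,\max\{\Sigma-\delta_1m_2,\ p_1\Sigma+\delta_1\delta_2x\}\}$, whose solution is
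$$x=\min\Big\{m_1,\ \max\Big\{\Sigma-\delta_1m_2,\ \frac{p_1\Sigma}{1-\delta_1\delta_2}\Big\}\Big\}.$$
The formula for $y$ is symmetric. This extends the solution in [1] from $a=b=1$ to all $a,b\ge1$.

## V. Locating the Outcome in the Capacity Region

For weak and mixed interference, the functions in (5) are unknown in general. We would like to replace $\mathcal C$ by $\mathcal P$, but a half-bit gap between two convex sets can move the NBS a long way.

For example, the set $\{g_1\le t,\ g_1+g_2\le2t\}$ has NBS $(t,t)$. Cut it along the chord from $(t-s,t+s)$ to $(t,t-\frac12)$, where $4s^2=t-s$. The boundary moves by at most half a bit, yet the NBS moves to $(t-s,t+s)$, with $s\sim\sqrt t/2$. At high SNR this would be an error of order $\sqrt{\log\mathrm{SNR}}$. We first show that the capacity region cannot be shaped in this way.

### A. The Shape of the Capacity Region

**Theorem 3 (rate transfer).** *Let $0<\varepsilon\le1/4$, $D=\log(1+1/\varepsilon)$ and $\mathbf r\in\mathcal C$. Then $\mathcal C$ contains every $\mathbf R$ such that*
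$$\langle\nu,\mathbf R\rangle\le\max\{\langle\nu,\mathbf r\rangle-4\varepsilon,\ \varphi_\nu-D\}\qquad\text{for all }\nu\in\Omega.\tag{10}$$

*Proof.* See Appendix B. ∎

The maximum is taken separately for each $\nu$. One may therefore keep a weighted sum rate of any code, up to $4\varepsilon$, while moving rate from one user to the other.

In particular, let $\mathbf R$ lie on the supporting line of $\mathcal C$ with normal $\nu\in\Omega$, and suppose that it satisfies the other four inequalities of $\mathcal P$ with slack at least $s\ge\log5$. Choosing $\mathbf r$ on that line gives
$$\mathbf R-\frac4{2^s-1}(1,1)\in\mathcal C.$$
So the boundary of $\mathcal C$ is exponentially close to a straight line along each long face of $\mathcal P$, even where the height of that line is unknown.

### B. The Bargaining Outcome

For a rate region $\mathcal S$, let $(x_{\mathcal S},y_{\mathcal S})$ be the solution of (5) for $\mathcal S-\mathbf R^0$, and let $(x^*_{\mathcal S},y^*_{\mathcal S})$ be the NBS gains. If $\mathcal S$ has no point $\mathbf R>\mathbf R^0$, phase 1 fails and all four numbers are defined to be zero. For $\mathcal S=\mathcal P$, (5) is an explicit piecewise linear system. Put
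$$\Gamma=1+\max\{C(P_1),C(P_2)\},\qquad\Lambda=\frac{\min\{1,\ \Gamma\max(p_1,p_2)\}}{\min(p_1,p_2)}\ge1.$$
For $p_1=p_2=p$, this is $\Lambda=\min\{1/p,\Gamma\}$.

**Theorem 4.** *Let $a,b,P_1,P_2>0$ and $p_1,p_2\in(0,1)$. For $\mathcal S=\mathcal C$, and also for $\mathcal S=\mathcal F_{1/(4\Lambda)}$, both $x_{\mathcal S}-x_{\mathcal P}$ and $y_{\mathcal S}-y_{\mathcal P}$ lie in*
$$[-4\log\Lambda-18,\ \ 8\log\Lambda+36].$$
*The same holds for $x^*_{\mathcal S}-x^*_{\mathcal P}$ and $y^*_{\mathcal S}-y^*_{\mathcal P}$, with $\Lambda$ replaced by $\Gamma$ throughout.*

*Proof.* See Appendix C. ∎

Since $\ell_2$ is known exactly, the theorem locates both ends of the equilibrium set (8). Since $\Lambda\le1/\min(p_1,p_2)$, the error for fixed breakdown probabilities is bounded independently of the channel.

The theorem also tells the users which code to bargain over. With the single Gaussian scheme $\mathcal F_{1/(4\Lambda)}$, the first-mover gains are within $12\log\Lambda+54$ bits of those obtained by bargaining over all codes.

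### C. Illustration of Results

The next example shows that the logarithmic term is needed.

**Proposition 2.** *Let $P_1=P_2=P\ge63$, $a=1/P$, $b=P+2$ and $p_1=p_2\in(0,1)$. Then*
$$y_{\mathcal P}\ge C(P)-1,\qquad y_{\mathcal P}-y_{\mathcal C}\ge\tfrac12\log\Lambda-3.$$
*The same inequalities hold for the NBS gains, with $\Lambda$ replaced by $\Gamma$.*

*Proof.* See Appendix D. ∎

On these channels $aP_2=1$, so the pre-bargaining phase of [1, Proposition 4] fails and neither user gains anything. By Theorem 4 and Proposition 2, the NBS over the capacity region gives user 2 a gain of $\frac12\log P-\Theta(\log\log P)$. The fixed power split of [1] thus loses almost all of that user's rate.

## VI. Conclusions

We described all SPE outcomes of the AOBG for essential problems, without regularity, and determined when the outcome over the capacity region of the Gaussian IC is unique. We also located the equilibrium and the NBS relative to an explicit polygon. For equal breakdown probabilities, and for the NBS, the worst-case error of this polygon is determined up to constants.

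The constants in Theorem 4 are not optimized and are large compared with rates at moderate SNR. The best coefficient of $\log\Lambda$ lies between $1/2$ and $8$. Finding it, and deciding exactly which weak channels give essential problems, are left open here.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\Delta(v)=f_1(v)-\delta_2f_1(\delta_1v)$, so that $\Delta(0)=p_2M_1>0$. For $v<w$, concavity gives $f_1(\delta_1v)-f_1(\delta_1w)\le\delta_1[f_1(v)-f_1(w)]$. Hence
$$\Delta(w)-\Delta(v)\le-(1-\delta_1\delta_2)[f_1(v)-f_1(w)].$$
If $\Delta(v)\le0$, then $f_1(v)<M_1=f_1(0)$. Then $f_1$ is strictly decreasing beyond $v$, and $\Delta(w)<0$ for all $w>v$. Let $y$ be the largest $v\in[0,M_2]$ with $\Delta(v)\ge0$. It follows that $y>0$, that $\Delta>0$ on $[0,y)$, and that $\Delta<0$ on $(y,M_2]$. This gives (6).

Let $\Phi(v)=f_2(\delta_2f_1(\delta_1v))$. For $w\in[0,M_2]$, we have $\Phi(v)\ge w$ if and only if $f_1(w)\ge\delta_2f_1(\delta_1v)$. With continuity, this yields
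$$\Phi(v)>v\ \text{ for }v<y,\qquad\Phi(y)=y,\qquad\Phi(v)<v\ \text{ for }v>y.\tag{11}$$
So (5) has exactly one solution. By concavity, $x=f_1(\delta_1y)\ge p_1M_1>0$.

Finally, let $\delta_1=\delta_2=\delta$ and $N(v)=vf_1(v)$. Since $\log N$ is strictly concave on $(0,M_2)$, $N$ increases strictly up to $y^*$ and decreases strictly afterwards. From $v\Delta(v)=N(v)-N(\delta v)$ and (6) we get $y^*\le y\le y^*/\delta$. Symmetrically, $x^*\le x\le x^*/\delta$. ∎

*Proof of Theorem 1.* We use the following observation twice:
$$\mathbf g'\in\mathcal G_+,\ g_2'=y\quad\Longrightarrow\quad g_1'\le f_1(y)\le x.\tag{12}$$

*Every point of (7) is an SPE payoff.* Fix $\mathbf g$ in (7), and fix $\mathbf g'\in\mathcal G$ with $g_2'=y$ and $g_1'\ge\delta_2x$. Such points exist by (5). Let user 1 always offer $\mathbf g$ and accept exactly the offers that give it at least $\delta_2x$. Let user 2 always offer $\mathbf g'$ and accept exactly the offers that give it at least $\delta_1y$.

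By (5) and (12), nothing that user 2 accepts or offers gives user 1 more than $x$. So offering $\mathbf g$ is optimal for user 1. A rejection by user 1 is then worth exactly $\delta_2x$ under optimal play, so its acceptance rule is optimal too. The same reasoning applies to user 2.

*There are no other SPE payoffs.* Each user can secure $0$ by offering $\mathbf0$ and rejecting everything. The expected payoff of any strategy profile lies on a segment from $\mathbf0$ to a point of $\mathcal G$. Hence all SPE payoffs lie in $\mathcal G_+$.

Let $\underline x,\overline x$ be the infimum and supremum of user 1's SPE payoff when it offers first. Define $\underline y,\overline y$ likewise for user 2. When user 1 offers first, user 2 gets at least $\delta_1\underline y$ by rejecting. It also accepts every offer above $\delta_1\overline y$, and $\delta_1\overline y<M_2$. By continuity of $f_1$, and symmetrically,
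$$\overline x\le f_1(\delta_1\underline y),\quad\underline x\ge f_1(\delta_1\overline y),\quad\overline y\le f_2(\delta_2\underline x),\quad\underline y\ge f_2(\delta_2\overline x).$$
Thus $\overline y\le\Phi(\overline y)$ and $\underline y\ge\Phi(\underline y)$. By (11), $\underline y=\overline y=y$, and then $\underline x=\overline x=x$. Every SPE payoff therefore lies in (7).

If the first offer were rejected, user 1 would get at most $\delta_1x<x$ by (12), a contradiction. Finally, if $x<M_1$, then $f_1$ is strictly decreasing beyond $\delta_1y$, so (7) is one point. ∎

## Appendix B: Proof of Theorem 3

By Fano's inequality and the closedness of $\mathcal C$, it suffices to treat $r_i=\frac1nI(X_i;Y_i)$, where $X_1,X_2\in\mathbb R^n$ are independent and $\mathbb E\|X_i\|^2\le nP_i$. We construct one H-K polygon whose bounds $\varphi_\nu'$ are at least as large as both terms in (10). All Gaussian vectors introduced below are centered, white, and independent of everything else.

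*Step 1: extracting common parts.* Let $S_i=Y_i-X_i$ and
$$T_1=\sqrt b\,X_1+\varepsilon^{-1/2}Z_1^\circ,\qquad T_2=\sqrt a\,X_2+\varepsilon^{-1/2}Z_2^\circ,$$
with $Z_i^\circ$ standard Gaussian. The difference $S_i-T_j$ is Gaussian with variance $1+1/\varepsilon$. Therefore
$$\bar h(S_i|T_j)\le C(1/\varepsilon),\qquad\tfrac1nI(X_j;T_j|S_i)=\bar h(T_j|S_i)-\tfrac12\log\tfrac1\varepsilon\le C(\varepsilon).\tag{13}$$
Let $c_i=\frac1nI(X_i;T_i)$, and mark with $\circ$ the numbers (3) for $U_i=T_i$. The chain rule, data processing and (13) give
$$\begin{aligned}A_i^\circ&=r_i+\tfrac1nI(T_j;S_i)\ge r_i+c_j-C(\varepsilon),\\ B_i^\circ&=A_i^\circ-\tfrac1nI(T_i;Y_i)\ge r_i+c_j-c_i-C(\varepsilon),\\ E_i^\circ&=\tfrac1nI(X_i;Y_i,T_j)\ge r_i,\\ F_i^\circ&=E_i^\circ-\tfrac1nI(T_i;Y_i|T_j)\ge r_i-c_i.\end{aligned}$$
The terms $c_1,c_2$ cancel in every right side of (1). Hence
$$\varphi_\nu^\circ\ge\langle\nu,\mathbf r\rangle-C(\varepsilon).\tag{14}$$

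*Step 2: adding weak Gaussian layers.* Let $\theta=\sqrt{1-2\varepsilon}$, and let $W_i,V_i$ be Gaussian with variances $\varepsilon P_i$ and $\varepsilon Q_i$. Set
$$X_i'=\theta X_i+W_i+V_i,\qquad U_i=(T_i,W_i).$$
Since $Q_i\le P_i$, the power constraints hold. Let $Y_i'$ be the new outputs, and mark the corresponding numbers (3) with a prime.

Realize the new channel noise as $\theta Z_i+\sqrt{2\varepsilon}\,\tilde Z_i$, with $\tilde Z_i$ standard Gaussian. Then $Y_i'-\theta Y_i$ is a function of the $W$'s, the $V$'s and $\tilde Z_i$. Conditioning on these vectors gives
$$\bar h(Y_i'|U_J)\ge\bar h(Y_i|T_J)+\log\theta.\tag{15}$$

Next, let $\sigma^2=(1+\varepsilon aQ_2)/\theta^2\ge1$. Then
$$\begin{aligned}\bar h(Y_1'|X_1',U_2)&=\log\theta+\bar h(\sqrt aX_2+\sigma Z_1\mid T_2)\\&=\log(\theta\sigma)+\tfrac1nI(X_2;\sqrt aX_2+\sigma Z_1\mid T_2).\end{aligned}$$
By data processing, the last term is at most $\frac1nI(X_2;S_1|T_2)=\bar h(S_1|T_2)$. Also $\log(\theta\sigma)\le C(\varepsilon)$, because $aQ_2\le1$. The same holds at receiver 2, so
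$$\bar h(Y_i'|X_i',U_j)\le\bar h(S_i|T_j)+C(\varepsilon).\tag{16}$$

Note that $\bar h(S_i|T_j)=\bar h(Y_i|X_i,T_j)$. By (15) and (16), each of the eight numbers falls by at most $C(\varepsilon)-\log\theta$. With (14),
$$\varphi_\nu'\ge\langle\nu,\mathbf r\rangle-\log(1+\varepsilon)+\tfrac12\log(1-2\varepsilon)\ge\langle\nu,\mathbf r\rangle-4\varepsilon.\tag{17}$$
The last step holds because each of the two losses is at most $2\varepsilon$ for $\varepsilon\le1/4$.

*Step 3: comparison with the outer bound.* Now condition instead on $X_1,X_2,T_1,T_2$ and $W_J$. What remains of $Y_i'$ is Gaussian, and so
$$\bar h(Y_i'|U_J)\ge C(\varepsilon z_J)\ge C(z_J)-\tfrac12\log\tfrac1\varepsilon,\tag{18}$$
where $z_J=P_i+\mathrm{INR}_i,\ Q_i+\mathrm{INR}_i,\ P_i,\ Q_i$ for $J=\emptyset,\{i\},\{j\},\{1,2\}$, respectively. The values $C(z_J)$ are exactly those in (2). By (13), (16) and (18), each primed number is at least its counterpart in (2) minus
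$$\tfrac12\log\tfrac1\varepsilon+C(1/\varepsilon)+C(\varepsilon)=D.$$
Hence $\varphi_\nu'\ge\varphi_\nu-D$. Together with (17) and the H-K bound, this proves the theorem. ∎

## Appendix C: Proof of Theorem 4

Fix $0<\varepsilon\le1/4$ and let $D=\log(1+1/\varepsilon)$, $L=4D+1$ and $K=L+7$. Let $\mathcal S$ be $\mathcal C$ or $\mathcal F_\varepsilon$, and define
$$f(v)=\max\{w:\mathbf R^0+(w,v)\in\mathcal S\},$$
with value $-\infty$ if there is no such $w$. Define $\hat f$ in the same way for $\mathcal P$. Both functions are concave and nonincreasing, and $f\le\hat f\le m_1$. For an essential problem, each agrees with the corresponding $f_1$ wherever that is defined.

The normals other than $(0,1)$ have the form $(1,\kappa)/(1+\kappa)$, with $\kappa\in\{0,\frac12,1,2\}$. Write the corresponding inequalities of $\mathcal P-\mathbf R^0$ as $g_1+\kappa g_2\le\psi_\kappa$. Then $\psi_0=m_1$ and
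$$\hat f(v)=\min_\kappa\,(\psi_\kappa-\kappa v),\qquad v\le m_2.$$

**Lemma 2.** *Theorem 3 holds with $\mathcal S$ in place of $\mathcal C$. Moreover, if $v+L\le m_2$, then*
$$f(v+1)\ge\min\big\{m_1-\min(\varepsilon m_1,\tfrac12),\ \hat f(v+L)\big\}.\tag{19}$$

*Proof.* Let primes refer to $\mathcal F_\varepsilon$. Its Gaussian inputs satisfy (18), and the subtracted term in (3) is at most $C(\varepsilon)$. So $\varphi_\nu'\ge\varphi_\nu-D/2$. For $\mathbf r\in\mathcal F_\varepsilon$, both terms in (10) are therefore at most $\varphi_\nu'$. This proves the first claim.

The function $\mu(t)=-\frac12\log\big(1-\frac{P_1}{1+P_1}t\big)$ is convex and increasing on $[0,1]$, with $\mu(0)=0$, and
$$C(P_1)-C\Big(\frac{P_1}{1+z}\Big)=\mu\Big(\frac z{1+z}\Big).$$
Taking $z=aP_2$ gives $m_1=\mu(aQ_2)$. Taking $z=\varepsilon aQ_2$ gives
$$E_1-E_1'\le\mu(\varepsilon aQ_2)\le\min(\varepsilon m_1,\tfrac12).$$

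Let $w$ be the right side of (19). Then $R_1^0+w\le E_1'$. For $\kappa\ge\frac12$,
$$w+\kappa(v+1)\le\psi_\kappa-4\kappa D\le\psi_\kappa-(1+\kappa)D/2.$$
Also $v+1\le m_2-D/2$. Hence $\mathbf R^0+(w,v+1)\in\mathcal F_\varepsilon\subseteq\mathcal S$. ∎

The next lemma says that $f$ is hardly steeper than $\hat f$ is $K$ bits further on.

**Lemma 3.** *If $u<v$ and $v+K\le m_2$, then*
$$f(u)-f(v)\le\hat f(u+K)-\hat f(v+K)+12\varepsilon\min\{1,v-u\}.$$

*Proof.* We first show that for $\tau\ge4D$, $u<v$ and $v+\tau\le m_2$,
$$f(u)-f(v)\le\hat f(u+\tau)-\hat f(v+\tau)+12\varepsilon.\tag{20}$$
By (19), $f(u)$ is finite. Put
$$s=\frac{\hat f(u+\tau)-\hat f(v+\tau)}{v-u}\ge0,\qquad w=f(u)-s(v-u)-12\varepsilon.$$
We verify (10) for $\mathbf r=\mathbf R^0+(f(u),u)$ and $\mathbf R=\mathbf R^0+(w,v)$.

- For $\nu=(0,1)$, the second term of the maximum suffices, since $v\le m_2-D$.
- For $\kappa\le s$, the first term suffices, since $w+\kappa v\le f(u)+\kappa u-4\varepsilon(1+\kappa)$.
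- For $\kappa>s$, let $\kappa^-$ be the predecessor of $\kappa$ in $\{0,\frac12,1,2\}$. On $[u,u+\tau]$, the function $\hat f$ falls at rates that belong to this set and are at most $s$, hence at most $\kappa^-$. Thus $f(u)\le\hat f(u)\le\hat f(u+\tau)+\kappa^-\tau$, and
$$w+\kappa v\le\hat f(v+\tau)+\kappa^-\tau+\kappa v\le\psi_\kappa-(\kappa-\kappa^-)\tau\le\psi_\kappa-(1+\kappa)D.$$
The last step uses $4(\kappa-\kappa^-)\ge1+\kappa$ for $\kappa=\frac12,1,2$. So the second term suffices.

Therefore $f(v)\ge w$, which is (20).

If $v-u\ge1$, the lemma is (20) with $\tau=K$. If $v-u<1$, apply (20) to the pair $(u,u+1)$ with $\tau=K-1$. Concavity of $f$ and then of $\hat f$ gives
$$\begin{aligned}\frac{f(u)-f(v)}{v-u}&\le f(u)-f(u+1)\le\hat f(u+K-1)-\hat f(u+K)+12\varepsilon\\&\le\frac{\hat f(u+K)-\hat f(v+K)}{v-u}+12\varepsilon.\qquad∎\end{aligned}$$

*Proof of Theorem 4.* Take $\varepsilon=1/(4\Lambda)$. Then
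$$K=4\log(1+4\Lambda)+8\le4\log\Lambda+18.$$
Write $(x,y)$ for the gains on $\mathcal S$ and $(\hat x,\hat y)$ for those on $\mathcal P$.

*Lower bounds.* We show that $y\ge\hat y-K$. We may assume $v:=\hat y-K>0$, so that $\mathcal P$ gives an essential problem. Since $v\le m_2\le\Gamma$, the definition of $\Lambda$ gives
$$\varepsilon\min\{1,p_1v\}\le p_2/4.\tag{21}$$
It suffices to prove
$$f(v)>0\quad\text{and}\quad\delta_2[f(\delta_1v)-f(v)]\le p_2f(v).\tag{22}$$
Indeed, the first inequality shows that $\mathcal S$ gives an essential problem with $v\le M_2$. The second is equivalent to $f(v)\ge\delta_2f(\delta_1v)$, so $v\le y$ by (6).

*Case 1: $\hat f(v+L)=m_1$.* By (19), $f$ takes values in $[(1-\varepsilon)m_1,m_1]$ to the left of $v+1$. To the left of $v$, its total fall is thus at most $\varepsilon m_1$. By concavity, so is its rate of fall. With (21),
$$f(\delta_1v)-f(v)\le\varepsilon m_1\min\{1,p_1v\}\le p_2m_1/4.$$
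Since $f(v)\ge3m_1/4>0$, (22) follows.

*Case 2: $\hat f(v+L)<m_1$.* Then $\hat f$ falls at rate at least $\frac12$ on $[v+L,\hat y]$, an interval of length 7. By (19),
$$f(v)\ge\hat f(v+L)-\tfrac12\ge\hat f(\hat y)+3>0.$$
Apply Lemma 3 with $u=\delta_1v$. Using (21) and $\delta_1v+K\ge\delta_1\hat y$, we get
$$f(\delta_1v)-f(v)\le\hat f(\delta_1\hat y)-\hat f(\hat y)+3p_2.$$
By (6) for $\mathcal P$, we have $\delta_2[\hat f(\delta_1\hat y)-\hat f(\hat y)]\le p_2\hat f(\hat y)$. Hence
$$\delta_2[f(\delta_1v)-f(v)]\le p_2(\hat f(\hat y)+3)\le p_2f(v),$$
which is (22).

Thus $y\ge\hat y-K$. Exchanging the users gives $x\ge\hat x-K$.

*Upper bounds.* If $\mathcal S$ does not give an essential problem, then $x=y=0$ and there is nothing to prove. Otherwise $\mathcal P$ gives one too. Since $\hat f$ is nonincreasing and 2-Lipschitz,
$$x=f(\delta_1y)\le\hat f(\delta_1y)\le\hat f(\delta_1\hat y)+2(\hat y-y)^+\le\hat x+2K.$$
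Symmetrically, $y\le\hat y+2K$.

*The NBS.* For $p_1=p_2\le1/\Gamma$ we have $\Lambda=\Gamma$, so $\mathcal S$ does not depend on the breakdown probability. Let that probability tend to zero and apply Lemma 1. ∎

## Appendix D: Proof of Proposition 2

Write $E=C(P)$, $p=p_1=p_2$ and $\delta=1-p$. Here $4\le\Gamma=1+E\le P$, $m_1\le\frac12$ and $m_2\ge E-\frac12$. The problem is essential by Proposition 1.

*The polygon.* We have $1+\mathrm{INR}_2=(1+P)^2$ and $Q_2=P/2$. Hence $A_1\ge E$, $A_2\ge2E$, $B_2\ge2E$ and $F_2\ge E-\frac12$. So $(E,E-\frac12)$ satisfies (1), which means $\hat f(m_2-\frac12)=m_1$. By (6),
$$y_{\mathcal P}\ge m_2-\tfrac12\ge E-1.\tag{23}$$

*The capacity region.* For $0\le R_2\le E$ put $z=(4^{R_2}-1)/P\in[0,1]$. The largest achievable $R_1$ satisfies
$$E-C(z)\le R_1\le C(P+1)-C(z).\tag{24}$$
For the lower bound, user 2 transmits with power $Pz$ and receiver 1 treats it as noise. Receiver 2 first decodes and removes $X_1$, which is possible because $b\ge1+P$.

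The upper bound is the Sato–Kramer bound; see [6, Theorem 7 and Remark 2]. For completeness, Fano's inequality gives
$$R_1\le C(P+1)-\bar h(\sqrt aX_2+Z_1)+o(1),\qquad R_2\le\bar h(X_2+Z_2)+o(1).$$
The entropy power inequality gives $4^{\bar h(\sqrt aX_2+Z_1)}\ge a\,4^{\bar h(X_2+Z_2)}+1-a$, and the upper bound follows. The two sides of (24) differ by at most $1/P$.

*The equilibrium.* Let $y=y_{\mathcal C}$, and let $f$ be the function of Appendix C for $\mathcal C$. If $y<\Gamma/2$, then (23) gives $y_{\mathcal P}-y\ge\Gamma/2-2\ge\frac12\log\Lambda-3$.

Now let $y\ge\Gamma/2\ge2$, so that $\min\{1,py\}\ge p\Lambda/2$. By concavity and (6),
$$\min\{1,py\}\,[f(y-2)-f(y-1)]\le f(\delta y)-f(y)\le pf(\delta y)\le p/2.$$
Hence $f(y-2)-f(y-1)\le1/\Lambda$.

Put $s=m_2-y$. The gains $y-2$ and $y-1$ correspond to $R_2=E-s-2$ and $R_2=E-s-1$, whose values of $z$ differ by at least $\frac3{16}4^{-s}$. Since $C'\ge\frac13$ on $[0,1]$, (24) yields
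$$\frac{4^{-s}}{16}-\frac1P\le f(y-2)-f(y-1)\le\frac1\Lambda.$$
As $\Lambda\le P$, we get $s\ge\frac12\log\Lambda-\frac52$. By (23),
$$y_{\mathcal P}-y\ge s-\tfrac12\ge\tfrac12\log\Lambda-3.$$
Letting $p\to0$ gives the statements for the NBS. ∎
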